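# Minimax rates for functional regression on a manifold with contamination

Claude

*Autonomous unpublished manuscript*

## Summary

A scalar response is regressed on a random curve that lies on an unknown $d$-dimensional manifold and is seen only through $m$ noisy measurements at random times. For a regression functional of smoothness $s>1$, we show that for every sample size $n$ and every $m$ the minimax pointwise mean squared error is of order
$$n^{-2s/(2s+d)}+\{m\log(e+nm^{-s-d/2})\}^{-s}+m^{-2s}.$$
The rate does not involve the smoothness of the curves, and the phase transition occurs at $m\asymp n^{2/(2s+d)}$. The estimator attaining it never recovers a curve, covers boundary points, and needs only a finite noise variance. We also find the minimax rate for sparse designs with identically distributed noise of unknown law, and for a target curve that is itself contaminated.

*Some key words:* Contaminated functional data; Functional nonparametric regression; Intrinsic dimension; Minimax rate; Phase transition; U-statistic.

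## 1. Introduction

Nonparametric regression on a generic function space converges more slowly than any power of the sample size (Mas, 2012). For Euclidean predictors on a manifold, by contrast, the rate is governed by the intrinsic dimension (Cheng & Wu, 2013). Lin & Yao (2021) brought this idea to functional data through the model
$$Y_i=g(X_i)+\varepsilon_i,\qquad X^*_{ij}=X_i(T_{ij})+\zeta_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m).\tag{1}$$
The curves $X_i$ lie on an unknown compact $d$-dimensional submanifold $\mathcal M$ of $\mathcal L^2=\mathcal L^2[0,1]$, and only $Y_i$ and $(T_{ij},X_{ij}^*)$ are observed.

Lin & Yao smooth each curve, estimate a tangent space, and fit a local linear regression on it. Let the curves have Hölder exponent $\nu\le2$, put $\beta=\nu/(2\nu+1)$, and let $m$ grow polynomially in $n$. For twice differentiable $g$ and any $\epsilon>0$, their Theorem 2 gives the conditional mean squared error
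$$O_P\{n^{-4/(d+4)}+m^{-4\beta/(3+\epsilon)}\}\tag{2}$$
at an interior point. Their Theorem 3, for boundary points, has $4+\epsilon$ in place of $3+\epsilon$. Their Theorem 4 extends both bounds to a contaminated target curve. Minimax rates under discrete sampling have since been obtained for functional linear regression (Yan & Yao, 2026), but we know of no improvement of (2).

This article makes four contributions. First, we determine the minimax rate in (1) for every smoothness $s>1$ of $g$. In the setting of (2), the contamination term, which there is never better than $m^{-8/15}$, becomes $m^{-2}$ with a further logarithmic gain. Second, under identically distributed noise and a mild condition on the curves, we obtain the minimax rate down to bounded $m$, a case that Lin & Yao examine by simulation. Third, observing the target curve at only $m_x$ points adds a term of exact order $1/m_x$. Finally, if only the smoothed curves are available, the second term in (2) can still be reduced to nearly $m^{-2\beta}$, and the contamination assumption behind (2) allows nothing better.

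Several ingredients have precedents. Our first step is a mean embedding, as in distribution regression (Szabó et al., 2016). Its stability is of the type proved for inverse problems on manifolds by Alberti et al. (2020). Unbiased estimation of local polynomial normal equations is used by Delaigle et al. (2009) for a known error law; we achieve it with the U-statistics of Hoeffding (1948). Regression with normal errors in variables was studied by Fan & Truong (1993), and deconvolution with shrinking errors by Fan (1992), Delaigle & Meister (2008) and Durot & Mukherjee (2024). The resolutions $m^{-1}$ and $(m\log n)^{-1/2}$, and the use of polynomial likelihoods in lower bounds, are known from binomial mixtures (Tian et al., 2017; Vinayak et al., 2019; see also Lee & Kennedy, 2026). For sparse designs we use the identity of Kotlarski (1967), as do Li & Vuong (1998), together with extrapolation from low frequencies in the spirit of Meister (2007).

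Section 2 constructs the estimator and Section 3 states its properties. The main theorems are proved in Appendix A and the technical lemmas in Appendix B.

## 2. Estimation of the regression functional

### 2.1. Step I: reduction to binned integrals

We estimate $g(x)$ at a given $x\in\mathcal M$. Throughout, $\|\cdot\|$ is the $\mathcal L^2$, Euclidean or Frobenius norm. Divide $[0,1]$ into a fixed number $K$ of equal bins, and let $\Phi(t)\in\mathbb R^K$ be the vector of their indicators. With $f_T$ denoting the unknown density of the $T_{ij}$, put
$$Au=\int_0^1u(t)\Phi(t)f_T(t)\,dt,\qquad V_{ij}=\{X^*_{ij}-x(T_{ij})\}\Phi(T_{ij}).$$
Given $X_i$, the $V_{ij}$ are independent with mean $Z_i=A(X_i-x)$. The target thus corresponds to the origin of $\mathbb R^K$, whatever $f_T$ may be.

### 2.2. Step II: unbiased local moments

Let $\ell$ be the largest integer strictly below $s$. Let $\psi(z)$ list the monomials in $z\in\mathbb R^K$ of degree at most $\ell$, beginning with $1$. Take a bandwidth $h=1/k$ with $k$ odd, a constant $b\ge1$ and an integer $q\ge\ell$. With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, define
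$$w(z)=\left\{\frac{\mathcal T_k(\|z\|/b)}{k\|z\|/b}\right\}^{2q},\qquad F(z)=w(z)\,\psi(z/h)\,\psi(z)^{\rm T}.$$
The weight $w$ acts as a kernel of bandwidth $h$, but it is a polynomial in $z$. The degree of $F$ is at most $2qk$.

For a multi-index $\alpha$ with $|\alpha|\le m$, set
$$U_i(z^\alpha)=\frac{\alpha!\,(m-|\alpha|)!}{m!}\times\Big\{\text{coefficient of }t^\alpha\text{ in }\prod_{j=1}^m(1+t^{\rm T}V_{ij})\Big\},$$
and extend $U_i$ linearly. The product has conditional mean $(1+t^{\rm T}Z_i)^m$, so $E(U_iF\mid X_i)=F(Z_i)$ whenever $2qk\le m$. With $e_1$ the first coordinate vector, let
$$\hat\Gamma=\frac1n\sum_{i=1}^nU_iF,\qquad\hat\gamma=\frac1n\sum_{i=1}^nY_i\,(U_iF)e_1.$$
For fixed $K$ these require polynomially many arithmetic operations.

### 2.3. Step III: local polynomial fitting

The matrix $\hat\Gamma$ may be nearly singular, since the $Z_i$ lie on a $d$-dimensional set. We therefore solve a constrained least squares problem:
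$$\hat\theta\in\mathop{\rm arg\,min}_{\|\theta\|\le R}\|\hat\gamma-\hat\Gamma\theta\|,\qquad\hat g(x)=\hat\theta_1.\tag{3}$$
Ties are resolved by taking the solution of least norm. No tangent space is estimated.

If only a bound $\bar d$ on the dimension is known, compute $\hat\Gamma_{11}$ at a small fixed bandwidth $h_1$. Let $\hat d$ be the element of $\{1,\dots,\bar d\}$ nearest to $\log\hat\Gamma_{11}/\log h_1$, with $\hat d=1$ if this is undefined.

## 3. Theoretical properties

Fix $s>1$, $d\ge1$, $L\ge1$ and a compact set $\mathcal K\subset\mathcal L^2$, such as a Hölder ball of any positive exponent. Let $\mathcal P$ be the class of models (1), with independent and identically distributed subjects, that satisfy the following conditions.

(C1) Given $X$, the pairs $(T_j,\zeta_j)$ are independent, identically distributed and independent of $\varepsilon$. The density $f_T$ does not depend on $X$, and $1/L\le f_T\le L$. Also $E(\zeta_j\mid X,T_j)=E(\varepsilon\mid X)=0$, $E(\zeta_j^2\mid X)\le L$ and $E(\varepsilon^2\mid X)\le L$.

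(C2) The curve $X$ lies in $\mathcal M\subset\mathcal K$, and $r^d/L\le{\rm pr}(\|X-x\|\le r)\le Lr^d$ for $x\in\mathcal M$ and $0<r\le1$.

(C3) For each $x\in\mathcal M$ there are a $d$-dimensional subspace $T_x\mathcal M$, with orthogonal projection $\pi_x$, and polynomials $N_x:T_x\mathcal M\to\mathcal L^2$ and $G_x:T_x\mathcal M\to\mathbb R$ such that
$$\|u-x-v-N_x(v)\|\le L\|u-x\|^s,\qquad|g(u)-G_x(v)|\le L\|u-x\|^s$$
for all $u\in\mathcal M$, where $v=\pi_x(u-x)$. Both polynomials have degree at most $\ell$ and coefficients bounded by $L$ in orthonormal coordinates, and $N_x$ has no constant or linear term.

By Taylor's theorem, (C2) and (C3) hold for some $L$ on any compact smooth submanifold, with or without boundary, when the density of $X$ is bounded away from zero and infinity and $g$ is $s$-Hölder. The setting of (2) is therefore covered with $s=2$.

Below, $c$, $C$ and the constants implied by $\asymp$ and $O(\cdot)$ depend only on the class and on fixed tuning constants. They never depend on $n$, $m$, $h$ or $x$. The first result explains why the curves need not be recovered.

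**Proposition 1.** *There is $K_0$ with the following property. For each $K\ge K_0$ there is $\kappa>0$ such that, throughout $\mathcal P$,*
$$\kappa\|v\|\le\|Av\|\le L\|v\|$$
*whenever $v\in T_x\mathcal M$ or $v=u-x$, with $u,x\in\mathcal M$.*

Fix $K\ge K_0$, $q\ge\ell+d+1$, $b\ge2+2L\,{\rm diam}(\mathcal K)$ and $R\ge R_0$, where $R_0$ is given by Lemma 2. Write
$$\Lambda=\log(e+nm^{-s-d/2}),\qquad r_{n,m}=n^{-2s/(2s+d)}+(m\Lambda)^{-s}+m^{-2s}.$$

**Theorem 1.** *The following hold uniformly over $\mathcal P$ and all $x\in\mathcal M$.*

*(a) There is $C_1$ such that, if $mh\ge2q$,*
$$E\{\hat g(x)-g(x)\}^2\le C\left\{h^{2s}+\frac1{nh^d}\exp\left(\frac{C_1}{mh^2}\right)\right\}.\tag{4}$$

*(b) Let $C_2$ be a sufficiently large constant, and let $k$ be the largest odd integer not exceeding $C_2^{-1}r_{n,m}^{-1/(2s)}$. Put $\hat g=0$ if there is no such positive integer. Then $E\{\hat g(x)-g(x)\}^2\le Cr_{n,m}$ for all $n,m\ge1$.*

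*(c) If the tuning constants are valid for every $d\le\bar d$ and $h_1$ is sufficiently small, then (b) remains true when $k$ is computed from $\hat d$.*

To state the lower bounds, define the minimax risk
$$\mathcal R(\mathcal P)=\inf_{\tilde g}\,\sup_{\mathcal P}\,\sup_{x\in\mathcal M}E\{\tilde g(x)-g(x)\}^2,$$
where $\tilde g$ ranges over measurable functions of the data and $x$. For all lower bounds we assume that $L$ exceeds a constant depending on $(s,d)$, and that $\mathcal K$ contains the torus of curves
$$u_\vartheta(t)=\sum_{l=1}^d\cos(2\pi lt+\vartheta_l),\qquad\vartheta\in(\mathbb R/2\pi\mathbb Z)^d.\tag{5}$$
Every sufficiently large Hölder ball does so. Let $\mathcal P_N\subset\mathcal P$ be the subclass in which $X=u_\vartheta$, both $\vartheta$ and the $T_j$ are uniform, and all errors are independent standard normal. In $\mathcal P_N$ only $g$ is unknown. Put
$$\lambda=\frac{\Lambda}{{\rm arsinh}\{(\Lambda/m)^{1/2}\}},\qquad r^0_{n,m}=n^{-2s/(2s+d)}+\lambda^{-2s}.$$
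If $\Lambda=O(m)$, then $\lambda\asymp(m\Lambda)^{1/2}$ and $r^0_{n,m}\asymp r_{n,m}$. If $\Lambda>m$, then $\lambda\asymp\Lambda/\log(e\Lambda/m)$.

**Theorem 2.** *For all $n,m\ge1$, we have $\mathcal R(\mathcal P_N)\ge c\,r^0_{n,m}$ and $\mathcal R(\mathcal P)\asymp r_{n,m}$.*

Three consequences follow. First, the uncontaminated rate $n^{-2s/(2s+d)}$ is attainable if and only if $m\gtrsim n^{2/(2s+d)}$. For $s=\nu=2$ and $d=6$, the bounds of Lin & Yao require slightly more than $n^{3/4}$ measurements per curve in the interior and $n$ at the boundary. The true threshold is $n^{1/5}$.

Second, if $m\asymp n^a$ with $0<a<2/(2s+d)$, the minimax rate is $(m\log n)^{-s}$.

Third, once $m\gtrsim\log n$, the rate is no better when the curves are analytic and the manifold, the design density and the normal error law are all known.

The term $m^{-2s}$ rules out uniform consistency over $\mathcal P$ when $m$ is bounded. Its proof uses noise whose law depends on the curve. Let $\mathcal P_0\supset\mathcal P_N$ be the subclass of $\mathcal P$ that satisfies the following condition for a fixed $\nu_0\in(0,1]$.

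(C4) The $\zeta_{ij}$ have a common unknown law and are independent of the curves and times. For $u,x\in\mathcal M$, the difference $v=u-x$ satisfies $|v(t)-v(t')|\le L\|v\|\,|t-t'|^{\nu_0}$.

**Theorem 3.** *There is a constant $m_*$ such that $\mathcal R(\mathcal P_0)\asymp r^0_{n,m}$ for all $n\ge1$ and $m\ge m_*$. In particular, for fixed $m\ge m_*$ the minimax rate is $(\log\log n/\log n)^{2s}$.*

Next suppose that $x$ is itself seen only through $m_x$ measurements. They are generated as in (C1) with $X=x$, independently of the sample.

**Theorem 4.** *When estimators may use these measurements but not $x$, the minimax risk over $\mathcal P$ is of order $r_{n,m}+m_x^{-1}$ for all $n,m,m_x\ge1$.*

For $s=2$ and $m_x=m$, the rate is $n^{-4/(d+4)}+m^{-1}$.

Lin & Yao derive (2) from a moment bound on recovered curves $\hat X_i$, their condition (B3). The last result identifies the best exponent available under such a bound.

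**Proposition 2.** *Assume (C2) and (C3). Suppose that only $n$ independent copies of $(\hat X,Y)$ are observed, where $E(\varepsilon\mid X,\hat X)=0$, $E(\varepsilon^2\mid X,\hat X)\le L$, and $(E\|\hat X-X\|^p)^{1/p}\le B_pm^{-\beta}$ for all $p\ge1$, with given $\beta>0$ and $B_p\ge1$. For each $0<\beta'<\beta$, the minimax risk is at most $C\{n^{-2s/(2s+d)}+m^{-2\beta'}\}$ and at least $cm^{-2\beta}$.*

These results concern random designs and known $s$. The tuning constants depend on the class, and we have not optimized $K_0$ or $m_*$.

## Appendix A. Proofs of main theorems

Write $s'=\min(s,2)$. Since $\mathcal K$ is bounded, (C3) gives $|g|\le L$ and
$$\|u-x-\pi_x(u-x)\|\le C\|u-x\|^{s'}\qquad(u,x\in\mathcal M).\tag{6}$$
Summing (C2) over dyadic shells gives
$$E(1+\|X-x\|/h)^{-d-1}\le Ch^d.\tag{7}$$

The lower bounds use Le Cam's method (Tsybakov, 2009, Ch. 2). If two target values differ by $2a$ and the two laws of the data are within total variation distance $1/2$, every estimator has mean squared error at least $a^2/4$ under one of them. It suffices that $nH^2\le1/4$, where $H^2=\int(p_+^{1/2}-p_-^{1/2})^2$ and $p_\pm$ are the densities for one subject.

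*Proof of Proposition 1.* The upper bound follows from $\|Av\|\le\int|v|f_T$. Let $\mathcal S$ consist of all normalized nonzero vectors $v$ in the statement, over all models in $\mathcal P$. We first show that $\mathcal S$ is relatively compact.

Let $J_p$ project onto the orthogonal complement of the first $p$ elements of an orthonormal basis of $\mathcal L^2$. By compactness, $\epsilon_p=2\sup_{u\in\mathcal K}\|J_pu\|\to0$. Apply Lemma 1 with $B=\pi_x$, $\xi=\pi_x(X-x)$, $\Omega=\{\|X-x\|\le r\}$ and $Q(v)=\langle y,J_pv\rangle$, where $\|y\|=1$. By (6), $|Q(\xi/r)|\le\epsilon_p/r+Cr^{s'-1}$ on $\Omega$. Taking the supremum over $y$, we get for all small $r$ and all $v\in T_x\mathcal M$,
$$\|J_pv\|\le C(\epsilon_p/r+r^{s'-1})\|v\|.$$
The same bound holds for $v=u-x$, directly if $\|v\|\ge r$ and through (6) otherwise. Letting $p\to\infty$ and then $r\to0$ gives $\sup_{v\in\mathcal S}\|J_pv\|\to0$. This proves relative compactness.

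If the proposition fails, there are $K_j\to\infty$, $v_j\in\mathcal S$ and densities $1/L\le f_j\le L$ such that the absolute values of the $K_j$ bin integrals of $v_jf_j$ sum to at most $1/j$. Then $|\int_0^tv_jf_j|\le1/j+LK_j^{-1/2}$ for every $t$. Along a subsequence, $v_j\to v$ in norm and $f_j\to f$ weakly, with $\|v\|=1$ and $f\ge1/L$. Hence $\int_0^tvf=0$ for all $t$, which forces $v=0$, a contradiction. □

*Proof of Theorem 1.* (a) By Lemma 3, Lemma 2 applies with $Z=A(X-x)$, $\omega=w(Z)$ and $\delta=0$. Lemma 3 also gives, for real $\|z\|\le b/2$ and $y\in\mathbb C^K$,
$$\|F(z+y)\|\le C(1+\|z\|/h)^{\ell-2q}e^{C\|y\|/h}.$$
Since $E(\|V_{ij}\|^2\mid X_i)\le C$, Lemma 4 yields
$$E(\|U_iF\|^2\mid X_i)\le C(1+\|Z_i\|/h)^{2\ell-4q}\exp\{C_1/(mh^2)\}.$$
Given $X_i$, the response $Y_i$ is independent of $U_iF$ and has a bounded second moment. Thus $\hat\gamma$ and $\hat\Gamma$ are unbiased for the quantities $\gamma$ and $\Gamma$ of Lemma 2. By Proposition 1 and (7),
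$$E\|\hat\gamma-\gamma\|^2+E\|\hat\Gamma-\Gamma\|^2\le Cn^{-1}h^d\exp\{C_1/(mh^2)\}.\tag{8}$$
Lemma 2 now gives (4).

(b) If no admissible $k$ exists, then $r_{n,m}\ge c$ and the claim is trivial. Otherwise $C_2\le h\,r_{n,m}^{-1/(2s)}\le3C_2$. Taking $C_2\ge\max\{2q,(2C_1)^{1/2}\}$ ensures that $mh\ge2q$ and $C_1/(mh^2)\le\Lambda/2$.

With $N=nm^{-s-d/2}$, so that $e^\Lambda=e+N$, we have
$$nh^{2s+d}\ge\max(1,N\Lambda^{-s-d/2})\ge c\,e^\Lambda\Lambda^{-s-d/2}\ge c\,e^{\Lambda/2}.$$
Both terms in (4) are therefore $O(h^{2s})=O(r_{n,m})$.

(c) Lemma 3, Proposition 1, (C2) and (7) give $ch_1^d\le E\hat\Gamma_{11}\le Ch_1^d$. Fix $h_1$ so small that $h_1^{1/2}<c/2$ and $h_1^{-1/2}>2C$. If $mh_1\ge2q$, then (8) and Chebyshev's inequality give ${\rm pr}(\hat d\ne d)\le C/n$. As $|\hat g|\le R$, estimating $d$ adds at most $C/n$ to the risk. If $mh_1<2q$, then $r_{n,m}\ge c$. □

*Proof of Theorem 2.* Work on the torus (5) at $x=u_0$, and write $d\vartheta$ for the uniform probability measure. For an integer $k\ge1$ and $\rho\in[1/k,1]\cup\{\infty\}$, let $g_\pm(u_\vartheta)=\pm\eta(\vartheta)$, where
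$$\eta(\vartheta)=a\cos(k\vartheta_1)\Psi(\vartheta),\qquad\Psi(\vartheta)=\exp\Big\{\rho^{-2}\sum_{l=1}^d(\cos\vartheta_l-1)\Big\},\qquad a=a_0k^{-s}.$$
On $[-\pi,\pi]^d$ we have $\Psi\le\exp(-c\|\vartheta\|^2/\rho^2)$. Hence $\int\Psi\,d\vartheta\le C\min(\rho,1)^d$, and the derivatives of $\eta$ of order $j\le\ell+1$ are $O(ak^j)$. For a small constant $a_0\le1$, the $s$-Hölder norm of $\eta$ is thus at most one, and both models belong to $\mathcal P_N$. Their target values are $\pm a$.

Let $W$ denote the measurements on one curve and $\phi$ the standard normal density. Put $p_\vartheta(W)=\prod_j\phi\{X_j^*-u_\vartheta(T_j)\}$ and $\bar p=\int p_\vartheta\,d\vartheta$. The densities of $(Y,W)$ are
$$p_\pm=\phi(Y)\int e^{\pm Y\eta-\eta^2/2}p_\vartheta(W)\,d\vartheta,$$
so $p_++p_-\ge\phi\bar p$. Now $e^{Y\eta-\eta^2/2}=\sum_r\eta^r{\rm He}_r(Y)/r!$, where the Hermite polynomials ${\rm He}_r$ are orthogonal under $\phi$ with squared norms $r!$. Using $|\eta|\le a$, we obtain
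$$H^2\le\int\frac{(p_+-p_-)^2}{\phi\bar p}=4\sum_{r\ {\rm odd}}\frac1{r!}\int\frac{(\int\eta^rp_\vartheta\,d\vartheta)^2}{\bar p}\,dW\le4\sum_{r\ {\rm odd}}\frac{a^r}{r!}\int\Big|\int\eta^rp_\vartheta\,d\vartheta\Big|\,dW.\tag{9}$$

For odd $r$, the function $\cos^r(k\vartheta_1)$ is a convex combination of $e^{{\rm i}jk\vartheta_1}$ with $j$ odd. Each resulting integrand is entire and periodic in $\vartheta_1$. We may therefore replace $\vartheta_1$ by $\vartheta_1+{\rm i}y\,{\rm sign}(j)$ for any finite $0\le y\le\rho$. This has three effects:

- The exponential has modulus at most $e^{-ky}$.
- The modulus of $\Psi$ grows by a factor of at most $\exp\{(\cosh y-1)/\rho^2\}\le2$.
- The imaginary part of $u_\vartheta(t)$ is at most $\sinh y$ in modulus, so $\int|p_\vartheta|\,dW\le\exp(m\sinh^2y/2)$.

Summing over $r$ in (9) gives
$$H^2\le Ca^2\min(\rho,1)^d\exp(-ky+m\sinh^2y/2).\tag{10}$$

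First take $k=\lceil n^{1/(2s+d)}\rceil$, $\rho=1/k$ and $y=0$. Then $nH^2\le Ca_0^2$, which for small $a_0$ gives the lower bound $cn^{-2s/(2s+d)}$.

Next take $\sinh y=(\Lambda/m)^{1/2}$ and $k=\lceil2\lambda\rceil$, noting that $\lambda=\Lambda/y\ge(m\Lambda)^{1/2}\ge1$. The exponential in (10) is at most $e^{-3\Lambda/2}$, and $n\le e^\Lambda m^{s+d/2}$. If $\Lambda\le m$, choose $\rho=y$, which lies between $1/k$ and $(\Lambda/m)^{1/2}$. Then $nH^2\le Ca_0^2\Lambda^{d/2}e^{-\Lambda/2}$. If $\Lambda>m$, choose $\rho=\infty$. Then $nH^2\le Ca_0^2\Lambda^{s+d/2}e^{-\Lambda/2}$. In both cases $nH^2\le Ca_0^2$, which gives the lower bound $c\lambda^{-2s}$ and proves the first assertion.

Finally, change the measurement noise so that $X^*_j\in\{-d,d\}$ with conditional mean $u_\vartheta(T_j)$. This satisfies (C1), and
$$p_\vartheta(W)=\prod_{j=1}^m\frac{1+X_j^*u_\vartheta(T_j)/d^2}{2}$$
is a trigonometric polynomial of degree at most $m$ in $\vartheta_1$. With $k=m+1$ and $\rho=\infty$, every inner integral in (9) vanishes. Hence $\mathcal R(\mathcal P)\ge cm^{-2s}$. Since $(m\Lambda)^{-s}\le C(\lambda^{-2s}+m^{-2s})$, we get $\mathcal R(\mathcal P)\ge cr_{n,m}$. Theorem 1 gives the reverse inequality. □

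*Proof of Theorem 3.* The lower bound is in Theorem 2. If $m\ge c_3\log n$ for a fixed $c_3>0$, the upper bound follows from Theorem 1. We may thus assume that $y=(\log n)/m$ exceeds a large constant. Then $\lambda\asymp\log n/\log y$.

Let $k=1/h$ be the largest odd integer not exceeding $c_2\log n/\log y$. The constant $c_2\le1$ is chosen below, and $c_3$ is then taken so small that $k\ge m$. We construct an estimator with risk $O(h^{2s})$ in three steps.

*The noise law.* Let $\chi$ be the logarithm of the characteristic function of $\zeta$ near zero, and put $W_j=X_j^*-x(T_j)$. Let $I$ be the indicator of $|T_1-T_2|\le\epsilon$, where $\epsilon=n^{-1/(2\nu_0+1)}$, so that $EI\asymp\epsilon$. By (C4), $X-x$ is uniformly bounded and Hölder. There is therefore a constant $t_0\in(0,1]$ such that $|\chi'(t)|\le1$ and $p(t)=E(e^{{\rm i}tW_1}\mid I=1)$ has modulus at least $1/2$ for $|t|\le t_0$. By independence of the noise,
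$$E\{{\rm i}(W_1-W_2)e^{{\rm i}tW_1}\mid I=1\}=\chi'(t)p(t)+O(\epsilon^{\nu_0}).$$
From half of the subjects, form the ratio
$$\sum_iI_i\,{\rm i}(W_{i1}-W_{i2})e^{{\rm i}tW_{i1}}\Big/\sum_iI_ie^{{\rm i}tW_{i1}}.$$
Let $\hat\chi'(t)$ be its projection onto the unit disc, or zero if it is undefined.

After division by $\sum_iEI_i$, the numerator and denominator estimate $\chi'(t)p(t)$ and $p(t)$. Their mean squared errors are $O\{\epsilon^{2\nu_0}+(n\epsilon)^{-1}\}=O(n^{-2\beta_0})$, where $\beta_0=\nu_0/(2\nu_0+1)$. Considering separately whether the error in the denominator exceeds $1/4$, we see that $|\hat\chi'(t)-\chi'(t)|$ is at most $8$ times the sum of the two absolute errors. Hence $\hat\chi(t)=\int_0^t\hat\chi'$ satisfies
$$E\sup_{|t|\le t_0}|\hat\chi(t)-\chi(t)|^2\le Cn^{-2\beta_0},\tag{11}$$
and $|\hat\chi|,|\chi|\le1$ on $[-t_0,t_0]$.

*The weight.* For each remaining subject, set aside the first $2\ell$ measurements. Let $n_l$ count the other measurements in bin $l$, and let $\mathcal G$ be the event that every $n_l\ge m/(4LK)$. This event is independent of $X$. By Chebyshev's inequality, ${\rm pr}(\mathcal G)\ge1/2$ when $m\ge m_*$ for a large constant $m_*$.

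On $\mathcal G$, let $S$ and $\tilde Z$ be the vectors of bin averages of $W_j$ and of $(X-x)(T_j)$ over these other measurements. Take $K$ so large that $LK^{-\nu_0}\le1/2$. By (C4), the step function with values $\tilde Z_l$ is uniformly within $\|X-x\|/2$ of $X-x$. Therefore $\|\tilde Z\|\asymp\|X-x\|$. Enlarge $b$ so that $\|\tilde Z\|\le b/2$.

Put $\tau=c_1m/k$ with $c_1\le1/b$, and let $\Theta(z)=\tau^{-1}\sin(\tau z)$ coordinatewise. Then $(2/\pi)\|\tilde Z\|\le\|\Theta(\tilde Z)\|\le\|\tilde Z\|$. By Lemma 3 and Proposition 1, the weight
$$\omega=E[1_{\mathcal G}\,w\{\Theta(\tilde Z)\}\mid X]$$
satisfies the hypothesis of Lemma 2 with $Z=A(X-x)$ and $\delta=0$.

The absolute values of the coefficients of $\mathcal T_k$ sum to at most $3^k$. Hence $w\{\Theta(z)\}$ is a finite sum $\sum_va_ve^{{\rm i}v^{\rm T}z}$ with $|v_l|\le2qc_1m$ and $\sum_v|a_v|\le(3K^{1/2}/\tau)^{2qk}$. Take $c_1\le t_0/(8qLK)$, so that $|v_l/n_l|\le t_0$ on $\mathcal G$. Define
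$$\hat\omega(\chi)=1_{\mathcal G}\,{\rm Re}\sum_va_v\exp\Big\{{\rm i}v^{\rm T}S-\sum_{l=1}^Kn_l\chi(v_l/n_l)\Big\}.$$
Integrating out the noise gives $E\{\hat\omega(\chi)\mid X\}=\omega$. With $D=e^m(3K^{1/2}/\tau)^{2qk}$,
$$|\hat\omega(\chi)|\le D,\qquad|\hat\omega(\hat\chi)-\hat\omega(\chi)|\le Dm\sup|\hat\chi-\chi|.\tag{12}$$
Since $1\le k/m\le y$, we have $\log D\le Ck\log y\le Cc_2\log n$, with $C$ free of $c_2$ and $c_3$. Choose $c_2$ so that $D^2\le n^{\beta_0}$.

*The fit.* Let $U_i'$ be the operator of Section 2.2 built from the $2\ell$ measurements set aside. Compute $\hat\Gamma$ and $\hat\gamma$ from the second half of the subjects, with $U_iF$ replaced by
$$\hat\omega_i(\hat\chi)\,U_i'\{\psi(z/h)\psi(z)^{\rm T}\}.$$
The second factor has conditional second moment $O(h^{-2\ell})$. If $\chi$ were used in place of $\hat\chi$, conditional independence would make the averages unbiased for $\Gamma$ and $\gamma$. As $\hat\chi$ is independent of these subjects, (11) and (12) give
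$$E\|\hat\gamma-\gamma\|^2+E\|\hat\Gamma-\Gamma\|^2\le CD^2h^{-2\ell}(n^{-1}+m^2n^{-2\beta_0})\le Cm^2h^{-2\ell}n^{-\beta_0}.$$
Because $m\le k\le\log n$, this is $O(h^{2s+2d})$. Lemma 2 completes the proof. □

*Proof of Theorem 4.* Fix an integer $p\ge s/(s-1)$, so that $p\ge2$. For the upper bound we may assume that $m_x\ge2p-1$ and that $r_{n,m}$ is small. Index the measurements on $x$ by $i=0$. The vectors $X^*_{0j}\Phi(T_{0j})$ have mean $Ax$ and bounded variance.

We use the median-of-means rule of Hsu & Sabato (2016). Average these vectors in $2p-1$ blocks of nearly equal size. Let $\hat z$ be the block mean at the centre of the smallest ball containing $p$ block means. If $p$ block means are within $t$ of $Ax$, this ball has radius at most $2t$ and contains one of them, so $\delta=\|\hat z-Ax\|\le3t$. Chebyshev's inequality and independence then give
$${\rm pr}(\delta>t)\le C(m_xt^2)^{-p},\qquad E\delta^2\le C/m_x.$$

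Apply Section 2 with $V_{ij}=X_{ij}^*\Phi(T_{ij})-\hat z$. Let $h$ be the smallest reciprocal of an odd integer that is at least $\max\{C_2r_{n,m}^{1/(2s)},m_x^{-1/(2s)}\}$. Condition on $\hat z$, so that $Z=AX-\hat z$ is at distance $\delta$ from $A(X-x)$. If $\delta\le c_0h$, with $c_0$ as in Lemma 2, then $\|Z\|\le b/2$. The proof of Theorem 1 then bounds the conditional risk by $C(h^{2s}+\delta^2)$. The complementary event has probability at most $Cm_x^{-p(1-1/s)}\le C/m_x$, and the loss is bounded. This proves the upper bound.

The lower bound $cr_{n,m}$ persists, because in each pair used for Theorem 2 the measurements on $x=u_0$ have the same law under both models. For the remaining term, take $g(u_\vartheta)=c\sin\vartheta_1$ in $\mathcal P_N$ and compare $x=u_0$ with $x=u_{te_1}$, where $t=m_x^{-1/2}$. The Kullback–Leibler divergence is $m_x(1-\cos t)/2\le1/4$, and the targets differ by $c\sin t$. Pinsker's inequality and Le Cam's method give the bound $c/m_x$. □

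*Proof of Proposition 2.* For the upper bound we may assume that $m$ is large. Define $A$ with $f_T=1$, and take
$$Z=A(\hat X-x),\qquad\omega=1(\|Z\|\le h),\qquad\delta=m^{-\beta'},\qquad h=\max\{n^{-1/(2s+d)},\delta^{1/s}\}.$$
Then $\delta\le c_0h$. Markov's inequality with large $p$ gives ${\rm pr}(\|\hat X-X\|>\delta)\le h^{d+s}$, so Lemma 2 applies and ${\rm pr}(\|Z\|\le h)\le Ch^d$. The sample averages of $\omega\psi(Z/h)Y$ and $\omega\psi(Z/h)\psi(Z)^{\rm T}$ estimate $\gamma$ and $\Gamma$ with mean squared error $O(h^d/n)$. The upper bound follows.

For the lower bound, let $X=u_\vartheta$ with uniform $\vartheta$, and let $\varepsilon$ be standard normal. Put $\hat X=u_{\vartheta+te_1}$ and $g(u_\vartheta)=c\sin(\vartheta_1+t)$. The law of $(\hat X,Y)$ does not depend on $t$, while $\|\hat X-X\|\le t$ and $g(u_0)=c\sin t$. Compare $t=0$ with $t=m^{-\beta}$. □

## Appendix B. Technical lemmas

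The first lemma uses only (C2) and (C3). It is the reason why boundary points need no separate treatment. We identify $d$-dimensional subspaces with $\mathbb R^d$ through orthonormal coordinates, and write $|Q|$ for the Euclidean norm of the coefficients of a polynomial $Q$.

**Lemma 1.** *Let $B:\mathcal L^2\to\mathbb R^d$ be linear with operator norm at most $C_0$, and suppose $\|Bv\|\ge\|v\|/C_0$ on $T_x\mathcal M$. There is $c>0$, depending only on $C_0$ and the class, with the following property. Let $0<r\le c$, let $\xi$ be a random vector, and let $\Omega$ be an event of probability at least $r^d/(2L)$ on which $\|X-x\|\le r$ and $\|\xi-B(X-x)\|\le cr$. Then*
$$E\{Q(\xi/r)^21_\Omega\}\ge cr^d|Q|^2$$
*for every polynomial $Q$ of degree at most $\ell$.*

*Proof.* Otherwise there is a counterexample for each $c=1/j$, with $|Q_j|=1$. The measures $\mu_j(\cdot)=r_j^{-d}\,{\rm pr}(\Omega_j,\ \xi_j/r_j\in\cdot)$ have masses in $[1/(2L),L]$ and are supported in a fixed ball. Along a subsequence, $\mu_j\to\mu\ne0$ weakly and $Q_j\to Q\ne0$, with $\int Q^2d\mu=0$.

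Consider two outcomes in $\Omega_j$, with curves $u$ and $u'$, for which $\xi_j/r_j$ falls in the same ball of radius $t$. Then $\|B(u-u')\|\le2(t+1/j)r_j$. By (6), $u-u'$ is within $Cr_j^{s'}$ of the tangent space. Hence $\|u-u'\|\le Cr_j(t+1/j+r_j^{s'-1})$, and by (C2) the ball has $\mu_j$-mass at most $C\{t+o(1)\}^d$.

It follows that $\mu$ gives mass at most $Ct^d$ to every open ball of radius $t$, so $\mu$ is absolutely continuous. The zero set of $Q$ is Lebesgue null, which contradicts $\int Q^2d\mu=0$. □

**Lemma 2.** *Let $h\le1$ and $C_0\ge1$. Let $Z\in\mathbb R^K$ and $\omega\in\mathbb R$ be jointly distributed with $X$ and satisfy*
$$C_0^{-1}1(\|Z\|\le h/C_0)\le\omega\le C_0(1+\|Z\|/h)^{-2q},\qquad{\rm pr}\{\|Z-A(X-x)\|>\delta\}\le h^{d+s}.$$
*Put $\Gamma=E\{\omega\psi(Z/h)\psi(Z)^{\rm T}\}$ and $\gamma=E\{\omega\psi(Z/h)g(X)\}$. There are constants $R_0$ and $c_0\in(0,1]$, with $R_0$ free of $C_0$, such that the following holds. If $R\ge R_0$ and $\delta\le c_0h$, then the estimate (3) computed from any $\hat\gamma$ and $\hat\Gamma$ satisfies*
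$$|\hat g(x)-g(x)|\le C\{h^s+\delta+h^{-d}(\|\hat\gamma-\gamma\|+\|\hat\Gamma-\Gamma\|)\}.$$

*Proof.* The left side is bounded, so we may assume that $h$ is small. Let $\Pi$ be the orthogonal projection onto $A(T_x\mathcal M)$, and let $A_x$ be the restriction of $A$ to $T_x\mathcal M$. Write $z=A(X-x)$ and $v=\pi_x(X-x)$. By Proposition 1 and (C3), $\|z\|\asymp\|X-x\|$ and
$$z=Av+AN_x(v)+O(\|z\|^s),\qquad v=A_x^{-1}\Pi z-A_x^{-1}\Pi AN_x(v)+O(\|z\|^s).\tag{13}$$
Define polynomials $P_1=A_x^{-1}$ and $P_{j+1}=A_x^{-1}-A_x^{-1}\Pi AN_x\circ P_j$. They vanish at zero and have bounded coefficients for $j\le\ell$. Since $N_x$ has no constant or linear term, induction gives $v=P_j(\Pi z)+O(\|z\|^{\min(j+1,s)})$. In particular $v=P_\ell(\Pi z)+O(\|z\|^s)$.

Substitute this into $G_x(v)$ and into the first equation of (13), and discard monomials of degree above $\ell$. For each $\|\theta\|\le R$ we obtain a nonrandom polynomial $Q_\theta$ of degree at most $\ell$, with bounded coefficients, such that $Q_\theta(0)=g(x)-\theta_1$ and $g(X)-\theta^{\rm T}\psi(z)=Q_\theta(\Pi z)+O(\|z\|^s)$. On $\Omega_0=\{\|Z-z\|\le\delta\}$ it follows that
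$$g(X)-\theta^{\rm T}\psi(Z)=Q_\theta(\Pi Z)+O(\|z\|^s+\delta).\tag{14}$$
Let $\theta^*$ be the coefficient vector of $G_x\circ P_\ell\circ\Pi$ truncated at degree $\ell$. Its norm is at most a constant $R_0$, and (14) holds for $\theta^*$ with zero in place of $Q_\theta$.

Put $M(\theta)=h^{-d}(\gamma-\Gamma\theta)$. The integrand defining $\gamma-\Gamma\theta$ is bounded, so the complement of $\Omega_0$ contributes $O(h^s)$ to $M(\theta)$. On $\Omega_0$ we have $1+\|Z\|/h\asymp1+\|X-x\|/h$. Since $2q\ge\ell+s+d+1$, (7) and (14) give $\|M(\theta^*)\|\le C(h^s+\delta)$ and
$$M(\theta)=h^{-d}E\{\omega\psi(Z/h)Q_\theta(\Pi Z)1_{\Omega_0}\}+O(h^s+\delta).\tag{15}$$

Write $Q_\theta(\Pi\,\cdot)=a^{\rm T}\psi(\cdot/h)$, so that $|g(x)-\theta_1|\le\|a\|$. Apply Lemma 1 with $B=\Pi A$, $\xi=\Pi Z$, $r=h/(2LC_0)$ and $\Omega=\Omega_0\cap\{\|X-x\|\le r\}$. Its hypotheses hold for small $h$ and $c_0$, and $\omega\ge1/C_0$ on $\Omega$. By equivalence of norms on polynomials of bounded degree, $|Q_\theta(r\,\cdot)|\asymp\|a\|$. Hence
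$$h^{-d}E\{\omega Q_\theta(\Pi Z)^21_{\Omega_0}\}\ge c\|a\|^2.$$
Multiplying (15) by $a^{\rm T}$ now yields
$$|g(x)-\theta_1|\le C\{\|M(\theta)\|+h^s+\delta\}\qquad(\|\theta\|\le R).$$
Finally, the minimizing property of $\hat\theta$ gives $\|M(\hat\theta)\|\le\|M(\theta^*)\|+2h^{-d}(\|\hat\gamma-\gamma\|+R\|\hat\Gamma-\Gamma\|)$. □

**Lemma 3.** *For real $z$ with $\|z\|\le b/2$ and any $y\in\mathbb C^K$, the polynomial $w$ satisfies*
$$w(z)\ge(2/\pi)^{2q}1(\|z\|\le h),\qquad|w(z+y)|\le C(1+\|z\|/h)^{-2q}e^{C\|y\|/h}.$$

*Proof.* For odd $k$, we have $\mathcal T_k(\sin\alpha)=\pm\sin(k\alpha)$. If $0\le\rho\le1/k$, then $k\rho\le k\arcsin\rho\le\pi/2$, so $|\mathcal T_k(\rho)|\ge2k\rho/\pi$. As $w\ge0$ on $\mathbb R^K$, the first bound follows.

Let $\rho\in\mathbb C$ be at distance $t$ from $[-1/2,1/2]$. Then $\rho=\sin\alpha$ for some $\alpha$ with $|{\rm Im}\,\alpha|\le Ct$. For $t\le1/4$ this holds because $\arcsin$ is Lipschitz on $|\rho|\le3/4$. For $t>1/4$ it holds because $|{\rm Im}\,\alpha|\le|\sin\alpha|\le3t$. Thus $|\mathcal T_k(\rho)|\le e^{Ckt}$. Using the maximum principle on $|\rho|\le1/k$, we obtain
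$$|\mathcal T_k(\rho)/(k\rho)|\le C(1+k|\rho|)^{-1}e^{Ckt}.\tag{16}$$

Write $z+y=p+{\rm i}p'$ with $p$ and $p'$ real, and let $b^2\rho^2=\sum_l(z_l+y_l)^2$. Then $b^2|\rho|^2\le\|p\|^2+\|p'\|^2$ and $b^2\,{\rm Re}(\rho^2)=\|p\|^2-\|p'\|^2$. Consequently
$$b|{\rm Re}\,\rho|\le\|p\|,\qquad b|{\rm Im}\,\rho|\le\|p'\|,\qquad b|\rho|\ge\|p\|-\|p'\|\ge\|z\|-2\|y\|.$$
Hence $t\le2\|y\|/b$ and $1+k\|z\|/b\le(1+k|\rho|)(1+2k\|y\|/b)$. Substitute these bounds into (16) and raise to the power $2q$. □

**Lemma 4.** *Let $V_1,\dots,V_m$ be independent and identically distributed with mean $z$ and $E\|V_1-z\|^2\le\sigma^2$, and let $U$ be built from them as in Section 2.2. Let $F$ be a matrix-valued polynomial of degree at most $m$ such that $\|F(z+y)\|\le Be^{\tau\|y\|}$ for all $y\in\mathbb C^K$, where $\tau>0$. Then*
$$E\|UF\|^2\le B^2\exp(e^3\tau^2\sigma^2/m).$$

*Proof.* Put $\xi_j=V_j-z$ and $(m)_r=m!/(m-r)!$. The statistic $UF$ is symmetric and affine in each $V_j$. It therefore has the form
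$$UF=\sum_{r=0}^m\ \sum_{j_1<\dots<j_r}F_r[\xi_{j_1},\dots,\xi_{j_r}]$$
with symmetric multilinear maps $F_r$. When all $\xi_j$ equal $\xi$, it equals $F(z+\xi)$. Comparison with Taylor's formula gives $F_r=D^rF(z)/(m)_r$. Terms with different index sets are orthogonal, so
$$E\|UF\|^2=\sum_{r=0}^m\frac{E\|D^rF(z)[\xi_1,\dots,\xi_r]\|^2}{r!\,(m)_r}.$$
Cauchy's formula for $F(z+\sum_{j\le r}t_j\xi_j)$ on the polydisc $|t_j|\le1/(\tau\|\xi_j\|)$ gives
$$\|D^rF(z)[\xi_1,\dots,\xi_r]\|\le B(e\tau)^r\prod_{j\le r}\|\xi_j\|.$$
Since $(m)_r\ge(m!)^{r/m}\ge(m/e)^r$, the sum is at most $B^2\sum_r(e^3\tau^2\sigma^2/m)^r/r!$. □

## References

Alberti, G. S., Arroyo, Á. & Santacesaria, M. (2020). Inverse problems on low-dimensional manifolds. arXiv:2009.00574.

Cheng, M.-Y. & Wu, H.-T. (2013). Local linear regression on manifolds and its geometric interpretation. *J. Am. Statist. Assoc.* **108**, 1421–1434.

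Delaigle, A., Fan, J. & Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Am. Statist. Assoc.* **104**, 348–359.

Delaigle, A. & Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* **14**, 562–579.

Durot, C. & Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

Fan, J. (1992). Deconvolution with supersmooth distributions. *Can. J. Statist.* **20**, 155–169.

Fan, J. & Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21**, 1900–1925.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Hsu, D. & Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* **17**(18), 1–40.

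Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20**, 69–76.

Lee, J. & Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Li, T. & Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Mult. Anal.* **65**, 139–165.

Lin, Z. & Yao, F. (2021). Functional regression on the manifold with contamination. *Biometrika* **108**, 167–181, with Supplementary Material. arXiv:1704.03005.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Statist.* **6**, 1745–1778.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Meth. Statist.* **16**, 63–76.

Szabó, Z., Sriperumbudur, B., Póczos, B. & Gretton, A. (2016). Learning theory for distribution regression. *J. Mach. Learn. Res.* **17**(152), 1–40.

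Tian, K., Kong, W. & Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Vinayak, R. K., Kong, W., Valiant, G. & Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Yan, S. & Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
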